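\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,times}
\usepackage[utf8]{inputenc}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{\bf Box Covers and Pairwise Swaps: Short Proofs for Grid-Uniform Copulas and Rectangle Exchanges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grid-uniform copulas describe dependence through finitely many cell probabilities. Their use as a flexible model rests on the main theorem of Kuschinski and Jara, which says that they approximate every absolutely continuous copula in Hellinger distance. We prove this theorem in a few lines, for every dimension and every density, by covering the region under the density with boxes. No theorem on the approximation of integrable functions is needed. We also examine the second theorem of the same authors, according to which rectangle exchanges connect all copulas on a given grid. In dimension two we derive it from a single identity. In higher dimensions we show that it is false as stated, and we prove two corrected versions.
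\end{abstract}

\section{Introduction}

A copula is a probability distribution on $[0,1]^d$ with uniform one-dimensional marginals. By the theorem of \cite{sklar}, any joint distribution can be assembled from its marginals and a copula, so dependence can be modelled on its own. A model intended for arbitrary dependence should be able to come close to any copula with a density. To fit it by simulation, one also needs moves between its members that keep the marginals uniform.

Copulas with piecewise constant densities, often called checkerboard copulas, are natural candidates. \cite{li} studied their approximation properties through Markov operators, and \cite{kasper} proved that they are dense for weak conditional convergence. \cite{guillotte} used them for Bayesian inference on equally spaced bivariate grids.

\cite{kj} considered arbitrary grids in any dimension, under the name grid-uniform copulas. Their main result, Theorem~1, is that this class is Hellinger dense among absolutely continuous copulas. Their argument treats continuous densities by uniform continuity, and then tries to confine the discontinuities of a general density to cells of small total mass. The result can also be deduced from martingale convergence, or from the denseness of step functions in $L_1$. Those deductions are brief because the quoted theorem does the approximating.

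Theorem~2 of \cite{kj} asserts that any two copulas on the same grid are linked by finitely many transfers of mass among four cells, called rectangle exchanges. These are real-valued versions of the basic moves on contingency tables \citep{ds}. The closest earlier work is that of \cite{pistone}, who used such moves to connect real two-way tables with given margins. For multiway tables, \cite{swanson} studied the algebraic counterpart of the moves, the ideal generated by the $2\times2$ minors of two-dimensional slices.

In this paper we prove the denseness theorem at full strength, directly from the definition of Lebesgue measure. We then give a short proof of the exchange theorem for $d=2$, and a counterexample and corrections for $d\ge3$. All references to \cite{kj} are to the 2021 preprint; we make no claim about the text of the later journal version. Section~2 contains the definitions and proofs. Section~3 gives an example and compares the arguments with earlier ones. Section~4 closes with some remarks.

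\section{Grid-Uniform Copulas}

\subsection{Definition}

We discard a null set and work on $\Omega=(0,1]^d$, $d\ge2$, with Lebesgue measure $\lambda$. A \emph{box} is a product of bounded intervals of the form $(a,b]$. A \emph{grid} $\rho$ cuts each of the $d$ factors of $\Omega$ into finitely many nonempty intervals of this form. The products of these intervals are the \emph{cells} of $\rho$.

\begin{definition}{\bf (Grid-uniform copula)}
A copula is $\rho$-uniform if it has a density that is constant on each cell of $\rho$. It is grid-uniform if this holds for some $\rho$.
\end{definition}

For an integrable $f\ge0$, let $f_\rho$ be the function equal to $\lambda(B)^{-1}\int_B f$ on each cell $B$. Averaging in this way preserves sums, inequalities and integrals.

If $c$ is the density of a copula $C$, then $c_\rho$ is the density of a $\rho$-uniform copula $C_\rho$. Indeed, each marginal density of $c_\rho$ is constant on each grid interval. It gives that interval the same mass as the marginal of $C$ does, namely its length, so the constant is $1$.

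\subsection{Richness of the class}

The Hellinger distance between distributions $P$ and $Q$ with densities $p$ and $q$ is defined by $\mathcal H^2(P,Q)=\frac12\int(\sqrt p-\sqrt q)^2$. Since $(\sqrt p-\sqrt q)^2\le|p-q|=2\max\{p,q\}-p-q$,
\begin{equation}\label{max}
\mathcal H^2(P,Q)\le\int\max\{p,q\}-1 .
\end{equation}
So two densities are close whenever both lie below a function whose integral is barely more than $1$.

To find such a function, recall that the integral of a nonnegative function is the Lebesgue measure of the region under its graph. By definition, this measure is the infimum of the total volumes of countable covers of the region by boxes.

\begin{theorem}\label{dense}
For every absolutely continuous copula $C$ and every $\epsilon>0$, there is a grid $\rho$ such that the grid-uniform copula $C_\rho$ satisfies $\mathcal H(C,C_\rho)<\epsilon$.
\end{theorem}

\noindent{\sc Proof:} Let $c$ be a density of $C$ and put $\eta=\epsilon^2/2$. The region $\{(\boldsymbol x,t):0<t<c(\boldsymbol x)\}$ has measure $1$. Cover it by boxes $R_k\times(a_k,b_k]$, $k\ge1$, with $R_k\subseteq\Omega$ and total volume less than $1+\eta$. The vertical segment above each $\boldsymbol x$ is covered, so
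$$
c\le\sum_{k\ge1}(b_k-a_k)\,I_{R_k},
$$
where $I_R$ is the indicator of $R$. The integral of this series is the total volume of the boxes. Write the series as $g+r$, where $g$ is a finite partial sum and the tail $r\ge0$ has $\int r<\eta$.

Let $\rho$ be the grid cut out by the faces of the finitely many $R_k$ that appear in $g$. Then $g$ is constant on cells, so averaging $c\le g+r$ gives $c_\rho\le g+r_\rho$. Thus $c$ and $c_\rho$ both lie below $g+r+r_\rho$, and by (\ref{max}),
$$
\mathcal H^2(C,C_\rho)\le\int(g+r)+\int r-1<2\eta=\epsilon^2 .
$$
\hfill$\square$

In fact every sufficiently fine grid $\rho$ works, including the equally spaced ones. Enlarge each $R_k$ appearing in $g$ to the union of the cells of $\rho$ that meet it. If all grid intervals have length at most $h$, each side of $R_k$ grows by at most $2h$. For small $h$ the total volume is therefore still less than $1+\eta$, and the last step of the proof applies to the enlarged $g$.

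\subsection{Rectangle exchanges in two dimensions}

Now fix $\rho$. Number the intervals on each axis $1,2,\ldots$, and label the cells by tuples $x=(x_1,\ldots,x_d)$. A $\rho$-uniform copula is then the same as a table of cell masses $p(x)\ge0$ whose $i$th margin $p_i$ lists the lengths of the intervals on axis $i$, for every $i$. The uniform distribution is the table $u=p_1\otimes\cdots\otimes p_d$, all of whose entries are positive. Let $\delta_x$ be the table with $1$ at $x$ and $0$ elsewhere.

\begin{definition}{\bf (Rectangle exchange)}\label{exchange}
Let $x$ and $y$ be cells that differ in exactly two coordinates, and let $x'$ and $y'$ be obtained by swapping one of these coordinates between $x$ and $y$. The four cells form a rectangle with opposite corners $x$ and $y$. A rectangle exchange adds to a table a real multiple of the rectangle vector
$$
\delta_{x'}+\delta_{y'}-\delta_x-\delta_y ,
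$$
provided that no entry becomes negative.
\end{definition}

This is Definition~2 of \cite{kj}, whose bounds on the transferred mass express precisely the nonnegativity of the result. An exchange preserves the margins, because $x'_i,y'_i$ are $x_i,y_i$ in some order for each $i$. It is undone by another exchange. To connect two copulas, it is therefore enough to connect each of them to $u$.

For $d=2$, draw two cells independently from $p$ and swap their second coordinates. Each of the resulting cells has distribution $u$. The following proof carries out this experiment one pair of cells at a time.

\begin{theorem}\label{plane}
If $d=2$, any two $\rho$-uniform copulas are connected by finitely many rectangle exchanges.
\end{theorem}

\noindent{\sc Proof:} Let $p$ be the initial table. Go through the unordered pairs $\{x,y\}$ of distinct cells in any order, and add to the current table
$$
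m_{xy}=p(x)\,p(y)\left(\delta_{(x_1,y_2)}+\delta_{(y_1,x_2)}-\delta_x-\delta_y\right).
$$
This is zero if $x$ and $y$ share a coordinate, and a multiple of a rectangle vector otherwise. Over the whole process, cell $x$ gives up at most $p(x)\sum_y p(y)=p(x)$, which is its initial mass. So no entry ever becomes negative, and every nonzero step is an exchange. The final table is
$$
p+\frac12\sum_x\sum_y m_{xy}=p+\frac12\,(u+u-p-p)=u .
$$
\hfill$\square$

\subsection{Rectangle exchanges in higher dimensions}

\cite{kj} state Theorem~\ref{plane} for every $d$. It rests on their Lemma~2, whose proof is written only for $d=2$. The statement does not extend to larger $d$.

\begin{proposition}\label{frozen}
Let $d\ge3$, and let $\rho$ divide each axis into $m\ge2$ equal intervals. No rectangle exchange changes the copula with mass $1/m$ in each diagonal cell $(a,\ldots,a)$. In particular, this copula is not connected to $u$.
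\end{proposition}

\noindent{\sc Proof:} A nonzero exchange removes mass from two cells that differ in exactly two coordinates. Distinct diagonal cells differ in all $d$ coordinates.\hfill$\square$

One correction is to allow more moves. Define a \emph{coordinate swap} as in Definition~\ref{exchange}, but let $x$ and $y$ differ in two or more coordinates. Such a move still changes four cells, preserves the margins and is reversible.

\begin{corollary}\label{swaps}
For every $d$, any two $\rho$-uniform copulas are connected by finitely many coordinate swaps.
\end{corollary}

\noindent{\sc Proof:} View the current table as a two-way table, with rows indexed by coordinate $i$ and columns by all the other coordinates. The proof of Theorem~\ref{plane} turns it into the product of its row and column margins, and each step is a coordinate swap. Do this for $i=1,\ldots,d-1$ in turn. After round $i$, the table is the product of $p_1,\ldots,p_i$ and the joint margin of the last $d-i$ coordinates. The process therefore ends at $u$.\hfill$\square$

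The other correction keeps the original moves and determines exactly which copulas they connect to $u$. Following \cite{swanson}, call a set of cells \emph{switchable} if, whenever it contains two opposite corners of a rectangle, it contains all four. The \emph{support} of a table is the set of its cells of positive mass.

\begin{theorem}\label{general}
For every $d$, a $\rho$-uniform copula is connected to $u$ by finitely many rectangle exchanges if and only if the only switchable set containing its support is the set of all cells. In particular, any two $\rho$-uniform copulas with no empty cell are connected.
\end{theorem}

\noindent{\sc Proof:} An exchange moves mass from two opposite corners of a rectangle to the other two. Mass therefore never leaves a switchable set that contains the support. Since $u$ has no empty cell, the condition is necessary.

Suppose that $p$ satisfies the condition. If $p$ has an empty cell, its support is not switchable, so some rectangle has two opposite corners in the support and another corner outside it. Exchanging half of the smaller of the two masses strictly enlarges the support, and the condition continues to hold. After finitely many such steps, we may assume that $p$ has no empty cell.

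Let $L$ be the linear span of the rectangle vectors, and write $x^{i\to a}$ for $x$ with its $i$th coordinate replaced by $a$. Changing one coordinate of $x$ changes $\delta_{x^{i\to a}}-\delta_{x^{i\to1}}$ by zero or by a rectangle vector. Hence the class $v_i(a)$ of this difference modulo $L$ does not depend on $x$. Passing from $(1,\ldots,1)$ to $x$ one coordinate at a time gives $\delta_x\equiv\delta_{(1,\ldots,1)}+\sum_i v_i(x_i)$, and so
$$
p\equiv\delta_{(1,\ldots,1)}+\sum_i\sum_a p_i(a)\,v_i(a)\pmod L .
$$
The right side depends only on the margins, which $p$ shares with $u$. Thus $u-p=w_1+\cdots+w_K$, where each $w_k$ is a multiple of a rectangle vector.

Starting from $p$, add $w_1/n,\ldots,w_K/n$ in turn, and run through this list $n$ times. The last table is $u$. Every intermediate table is, entry by entry, within $n^{-1}\sum_k\|w_k\|_\infty$ of a point on the segment from $p$ to $u$. The entries on that segment are bounded away from zero, so for large $n$ every step is an exchange.\hfill$\square$

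\section{Illustrations}

\subsection{A copula with a rough density}\label{rough}

Let $A\subset[0,1]$ be a closed nowhere dense set of measure $1/2$, and let $s$ equal $1$ on $A$ and $-1$ elsewhere. Since $\int_0^1 s=0$,
$$
c(t_1,t_2)=1+\tfrac12\,s(t_1)\,s(t_2)
$$
is a copula density. Take any grid, and any cell whose first side meets $A$ in positive measure. That side also contains an interval disjoint from $A$. On the cell, $c$ therefore takes only the values $1/2$ and $3/2$, each on a set of positive measure, so no version of $c$ is continuous there. These cells cover $A\times(0,1]$ up to a null set, and so carry mass at least $1/2$.

The proof of \cite{kj} requires a grid on which the cells containing discontinuities have arbitrarily small mass. It therefore does not cover this copula. The proof of Theorem~\ref{dense} does, since continuity plays no part in it.

\subsection{Comparison with existing proofs}

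The shortest earlier proofs of Theorem~\ref{dense} that we know are standard deductions from general results. One notes that on dyadic grids the functions $c_\rho$ are conditional expectations of $c$, and quotes L\'evy's martingale convergence theorem \citep[Chapter~14]{williams}. That theorem already contains the required convergence.

The other, which is closest to ours, uses the bound $\|c-c_\rho\|_1\le2\|c-g\|_1$ for $g$ constant on cells, and quotes the denseness of step functions in $L_1$ \citep[Chapter~2]{folland}. Written out, it replaces $c$ by a simple function, replaces each level set of that function by a finite union of boxes, and adds up the errors. A variant passes through continuous functions and needs uniform continuity as well.

The proof given here replaces these layers by one cover of one set in dimension $d+1$. Besides the definition of Lebesgue measure, it uses only termwise integration of a nonnegative series and the description of an integral as a volume. The latter is Lebesgue's geometric definition of the integral, or equivalently Tonelli's theorem for an indicator function. These ingredients are classical, and bounding a function by a series of elementary functions is the starting point of the integration theory of \cite{stone}. Our contribution is to note that such a bound survives averaging, so that it controls $c$ and $c_\rho$ at once.

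For Theorem~\ref{plane}, \cite{kj} use an induction on the size of the grid, an inner iteration that corrects one column, and a further argument that imitates coarse exchanges by fine ones. The familiar reduction of a transportation table to north-west corner form also proceeds by induction, choosing each move from the current table. Our proof writes down all the moves in advance, and they may be made in any order, though it may use more of them. The fact that swapping a coordinate between independent draws produces independence is the recombination principle of population genetics \citep{geiringer}. The additional observation used here is that no cell is asked for more than its initial mass.

In higher dimensions, rectangle exchanges and coordinate swaps correspond to the slice minors and the general $2\times2$ minors of \cite{swanson}. They show that switchable sets govern the difference between the two ideals. Proposition~\ref{frozen} and Theorem~\ref{general} are counterparts of that phenomenon for real tables, and their proofs use none of the algebraic results.

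\section{Concluding remarks}

The Hellinger denseness theorem of \cite{kj} holds exactly as they state it, and it follows from a single cover by boxes. Their exchange theorem follows from one identity when $d=2$. For $d\ge3$ it cannot be proved as stated, because it is false.

The failure is confined to copulas with an empty cell. These lie on the relative boundary of the polytope of $\rho$-uniform copulas, so they have probability zero under any prior with a density on that polytope. They do matter as starting values, since a sampler based on rectangle exchanges never leaves the copula of Proposition~\ref{frozen}. This obstruction is avoided by starting from a copula with no empty cell, or by using the coordinate swaps of Corollary~\ref{swaps}.

\end{document}
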